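\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hl}{\hat\lambda}

\title{Horizon-independent preconditioning of unstable\\
linear parabolic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In this paper we consider the optimal control of linear parabolic equations
whose zero-order coefficient is bounded below only by $-\omega<0$.
The known mesh independent condition number bounds grow like $e^{2\omega T}$
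with the time horizon $T$. We remove this growth.
We assume that the diffusion coefficient is at least $\alpha_0>0$ and that the
implicit Euler steps are at most $1/(6\omega)$. Apart from this, the bounded
coefficients and the finite element spaces may vary arbitrarily in time.
No stabilizability, detectability or spectral gap is required.
For the reduced problem with control cost $\lambda$ and arbitrary control and
observation regions, our preconditioner gives the condition number
$O(1+1/(\lambda\omega))$ for an end-time target and
$O(1+1/(\lambda\omega^2))$ for a tracking target.
For control on the whole cylinder and $\lambda\le1$ we obtain corresponding
bounds for the all-at-once system.
In exact arithmetic, the randomized set-up needs on average
$O(n_*+\log(\omega T))$ local solves per time window of length about $1/\omega$,
where $n_*\sim1+(\omega/\alpha_0)^{d/2}$ measures the number of unstable modes.
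For black-box methods under our abstract hypotheses we show that the term $n_*$
is necessary, for $n_*$ up to an exponential in $\omega T$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Newton and SQP methods for nonlinear parabolic control problems linearize the
state equation along a trajectory. The resulting equations have time-dependent
coefficients, and they are often unstable.
Blank \cite{Blank} studied the conditioning of such linear problems, allowing
bounded coefficients, a non-coercive elliptic part and meshes which change in
time. She proved that the eigenvalues of the reduced Hessian lie in an interval
which does not depend on the discretization. If the zero-order coefficient
satisfies $c\ge-\omega$, her bound for its length is $3T\exp(2.002\,\omega T)$.
The exponential growth is real: for $T=1$ and $c=-15$ she computed an eigenvalue
of size $4.7\cdot10^{12}$.
For the all-at-once system she derived an ideal preconditioner from
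\cite{GreifSchoetzau}. One of its blocks, called $W$, has to be approximated,
and with the approximation used in \cite{Blank} the method is unreliable for
$c\le-9$. A better approximation of $W$ and the comparison of the two approaches
under inexact solves were left open.

Robust preconditioners are known for dissipative equations, see
\cite{PearsonStollWathen,Bouillon} and references therein.
A horizon-independent preconditioner for time-invariant systems which are stable
or prestabilized is given in \cite{McInerney}.
Horizon-independent estimates for optimality systems and for Schwarz methods hold
under stabilizability and detectability, or under uniform controllability and
second-order conditions \cite{GrueneSchallerSchiela,Na}.
An unstable equation which is observed only at the end time is not detectable in
this sense.
Low-rank approximations of solution operators serve as preconditioners for
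time-periodic control \cite{Potschka}, shadowing \cite{Shawki} and data
assimilation \cite{Dauzickaite}. In \cite{Schleuss} they provide reduced spaces
with local error bounds in time.
For unstable equations the difficulty is that a local truncation error can be
amplified by $e^{\omega T}$ later on. We are not aware of a preconditioner with
horizon-independent bounds and comparable cost for general unstable,
time-dependent coefficients.

\medskip
Our main tool is the following fact. For a uniformly parabolic equation there is
a reduced model whose state dimension is $O(n_*)$ on average over time, and which
reproduces the solution operator up to an \emph{absolute} error independent of
$T$. This holds although the solution operator itself can have a norm of order
$e^{\omega T}$. Computing the model by random sampling adds a logarithm to its
dimension. With it, an equation with $c\ge-\omega$ gets the condition number
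bound which \cite{Blank} gives for the coercive case $c\ge+\omega$, up to an
absolute factor.

The subspaces come from a truncated covariance recursion as used in reduced-rank
Kalman filters \cite{VerlaanHeemink}. We estimate it with the inverse covariance
energy known from filter stability. The closest analysis we know is that of Majda
and Tong \cite{MajdaTong}, who assume observability and a low effective dimension
of the covariance. We need neither assumption. Instead we show that the energy
absorbs all truncation errors, and we bound the mean dimension by volume
contraction, an idea from the theory of attractors \cite{Temam}.

Section 2 fixes the discretization and the hypotheses, and Section 3 constructs
the subspaces. In Section 4 we precondition the reduced problem. In Section 5 we
approximate $W$ by a coercive solver and a coarse correction, and we compare the
solver accuracies which the two approaches need. Section 6 contains the lower
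bound.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation and time windows}
Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain,
$Q=(0,T)\times\Omega$ and $\lambda>0$. We minimize one of the functionals
\[
J=\tfrac12\|y(T)-y_\Omega\|^2_{L^2(\bar\Omega)}+\tfrac\lambda2\|u\|^2_{L^2(Q_c)},
\qquad
J_Q=\tfrac12\|y-y_Q\|^2_{L^2(\bar Q)}+\tfrac\lambda2\|u\|^2_{L^2(Q_c)}
\]
subject to
\[
\partial_ty-\operatorname{div}(\alpha\nabla y)+cy=\chi_{Q_c}u,\qquad y(0)=y_0,
\]
with homogeneous Neumann conditions. The sets $\bar\Omega\subseteq\Omega$ and
$\bar Q,Q_c\subseteq Q$ are measurable. The coefficients
$\alpha,c\in L^\infty(Q)$ satisfy $\alpha\ge\alpha_0>0$ and $c\ge-\omega$.
We assume $\omega T\ge1$, since otherwise there is no exponential growth to
remove. The data enter only the right-hand sides of the linear systems, so we set
$y_0=0$.

As in \cite{Blank} we use dG(0) on a mesh $0=t_0<\dots<t_N=T$ with steps $\tau_n$,
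and arbitrary finite element spaces $H_n\subset H^1(\Omega)$. Let $H_0=\{0\}$.
By $(\cdot,\cdot)$ and $\|\cdot\|$ we denote the scalar product and the norm of
$L^2(\Omega)$, and by $P_n$ the orthogonal projection onto $H_n$.
With the time averages $\alpha_n,c_n$ of the coefficients, $A_n:H_n\to H_n$ is
given by $(A_nv,w)=(\alpha_n\nabla v,\nabla w)+(c_nv,w)$.
On $\cY=H_1\times\dots\times H_N$ with $\|y\|_Q^2=\sum_n\tau_n\|y_n\|^2$ the
state operator is
\[
(Ky)_n=\tau_n^{-1}(y_n-P_ny_{n-1})+A_ny_n .
\]
The discrete state equation is $Ky=\cB u$, where $\cB$ acts in each time step
separately and $\|\cB\|\le1$. The observation $\cC y$ is the restriction of $y_N$
to $\bar\Omega$ or of $y$ to $\bar Q$. All adjoints refer to $L^2$ scalar
products. The reduced Hessian is
\begin{equation}\label{F}
F=\lambda I+(\cC K^{-1}\cB)^*(\cC K^{-1}\cB).
\end{equation}
We set
\[
\gamma:=1/\omega\quad\text{for }J,\qquad\gamma:=1/\omega^2\quad\text{for }J_Q .
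\]

The construction uses only the following hypotheses, for all $n$ and some integer
$n_*\ge1$.
\begin{itemize}
\item[(H1)] $(A_nv,v)\ge-\omega\|v\|^2$ on $H_n$, and $\tau_n\le1/(6\omega)$.
\item[(H2)] For each integer $i\ge n_*$ there is a subspace of $H_n$ of
codimension at most $i$ on which
$(A_nv,v)\ge\bigl(36(i/n_*)^{2/d}-1\bigr)\omega\|v\|^2$.
\end{itemize}
By Weyl's law the $(i+1)$st Neumann eigenvalue of $-\Delta$ is at least
$c_\Omega i^{2/d}$ with some $c_\Omega>0$. Taking the functions in $H_n$ which are
orthogonal to the first $i$ eigenfunctions, we see that (H2) holds with
\[
n_*=\bigl\lceil\bigl(36\,\omega/(c_\Omega\alpha_0)\bigr)^{d/2}\bigr\rceil .
\]
For $\alpha\equiv\alpha_0$ and $c\equiv-\omega$ this is of the order of the number
of unstable modes. It depends neither on $T$ and the meshes nor on upper bounds
for the coefficients. We do not assume that $A_n$ is symmetric. Hence Dirichlet
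conditions, bounded convection terms and systems satisfying a G{\aa}rding
inequality are covered as well, with adapted $\omega$ and $n_*$.

\medskip
We group the time steps into \emph{windows} $I_j=\{n_{j-1}+1,\dots,n_j\}$,
$j=1,\dots,m$, with end points $T_j=t_{n_j}$ such that
\[
\frac1{6\omega}\le T_j-T_{j-1}\le\frac1{2\omega}.
\]
To this end we close a window as soon as its length reaches $1/(6\omega)$, and we
append the remainder to the last one. Then $2\le m\le6\omega T$. We write
$\|u\|_{I_j}^2=\sum_{n\in I_j}\tau_n\|u_n\|^2$ and
\[
R_n=(I+\tau_nA_n)^{-1}P_n,\qquad\cH_j=H_{n_j},\qquad
U_j=R_{n_j}\cdots R_{n_{j-1}+1}:\cH_{j-1}\to\cH_j .
\]
By (H1) we have $\|R_n\|\le(1-\omega\tau_n)^{-1}\le e^{1.2\,\omega\tau_n}$.
Products of consecutive $R_n$ within a window therefore have norm at most
$e^{0.6}<2$. If $Ky=u$ on $I_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{local}
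\max_{n\in I_j}\|y_n\|\le2\|y_{n_{j-1}}\|+\sqrt{2/\omega}\,\|u\|_{I_j}.
\end{equation}
On $\cH_1\times\dots\times\cH_m$ with $|x|^2=\sum_j\|x_j\|^2$ we define
$(Lx)_j=x_j-U_jx_{j-1}$, where $x_0=0$.
Let $w_j$ be the value at $T_j$ of the solution on $I_j$ with source $u$ and zero
initial value. For $y=K^{-1}u$ and $x_j=y_{n_j}$ we obtain
\begin{equation}\label{Lx}
Lx=w,\qquad|w|\le\sqrt{2/\omega}\,\|u\|_Q .
\end{equation}

We count the work in \emph{window solves}, i.e.\ solutions of the state or adjoint
equation on one window, possibly with a constant added to $c$. One solve over the
whole horizon consists of $m$ window solves. A \emph{vector operation} is a scalar
product or a linear combination of two vectors in one space $\cH_j$.
Arithmetic is exact, and a dense eigenvalue problem of order $r$ counts as
$O(r^3)$ operations. The constants in operation counts depend only on $d$.

%%%%%%%%%%%%%%%%%%%%%%%%
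\section{A-priori estimates up to small subspaces}
We denote singular values by $s_1\ge s_2\ge\dots$, continued by zeros.
The Gelfand--Naimark inequality \cite[Theorem III.4.5]{Bhatia} states that
\begin{equation}\label{GN}
\prod_{l=1}^ks_{i_l}(AB)\le\prod_{l=1}^ks_l(A)\,s_{i_l}(B)
\qquad\text{for }i_1<\dots<i_k .
\end{equation}

\begin{lemma}\label{volume}
For all $j$ and $k\ge1$ it holds that
\[
\prod_{i=1}^ks_i(U_j)\le12^{n_*}6^{-k},\qquad s_k(U_j)\le2\,(en_*/k)^{2/d}.
\]
\end{lemma}
\begin{proof}
Let $\rho_i=\prod_{n\in I_j}s_i(R_n)$. Then $\rho_i\le2$, and \eqref{GN} gives
$\prod_{i\le k}s_i(U_j)\le\prod_{i\le k}\rho_i$.
Let $i\ge n_*$ and $a=(36(i/n_*)^{2/d}-1)\omega$. The vectors $f$ for which
$v=R_nf$ lies in the subspace of (H2) form a subspace of codimension at most $i$.
For them $(1+\tau_na)\|v\|^2\le(f,v)$. Hence $s_{i+1}(R_n)\le(1+\tau_na)^{-1}$ and
\[
\rho_{i+1}\le\bigl(1+a/(6\omega)\bigr)^{-1}\le\tfrac16(n_*/i)^{2/d}.
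\]
This proves the first estimate. Since $((i+1)/i)^{2/d}\le4$, we also have
$\rho_i\le2(n_*/i)^{2/d}$ for all $i\ge1$. The second estimate follows from
$s_k(U_j)^k\le\prod_{i\le k}\rho_i$ and $k!\ge(k/e)^k$.
\end{proof}

We need subspaces $X_{j-1}\subseteq\cH_{j-1}$ and $X_j'\subseteq\cH_j$ with
\begin{equation}\label{X}
\|U_jv\|\le\tfrac14\|v\|\quad\text{for }v\perp X_{j-1},\qquad
\|U_j^*v\|\le\tfrac14\|v\|\quad\text{for }v\perp X_j' .
\end{equation}
By Lemma \ref{volume}, spans of $O(n_*)$ singular vectors have this property.
For the computation we use the randomized range finder of \cite{HMT}.

\begin{lemma}\label{sample}
Let $0<\vartheta<1$ and $k_*=n_*+\ln(m/\vartheta)$. With $O(k_*)$ window solves per
window one obtains subspaces of dimension $O(k_*)$ which satisfy \eqref{X} for all
$j$ with probability at least $1-\vartheta$.
\end{lemma}
\begin{proof}
Let $p=2q+1$ be the smallest odd integer with $p\ge d$, and let
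$M=(U_j^*U_j)^qU_j^*$. Let $X_{j-1}$ be spanned by the images under $M$ of $2k$
independent standard Gaussian vectors of $\cH_j$, $k\ge4$, and let $E$ be the
orthogonal projection onto it. By \cite[Corollary 10.9]{HMT},
\[
\|(I-E)M\|\le26\,s_{k+1}(M)+12\Bigl(\frac1k\sum_{i>k}s_i(M)^2\Bigr)^{1/2}
\]
except with probability $6e^{-k}$. (If $2k\ge\operatorname{rank}M$, the left-hand
side vanishes almost surely.) For $i\ge en_*$, Lemma \ref{volume} gives
$s_i(M)=s_i(U_j)^p\le2^p(en_*/i)^2$. So for $k\ge en_*$ the right-hand side is at
most $33\cdot2^p(en_*/k)^2$. Moreover, $\|(I-E)U_j^*\|^p\le\|(I-E)M\|$ by
\cite[Proposition 8.6]{HMT}. Hence $\|U_j(I-E)\|\le\frac14$ if
$k\ge e(33\cdot8^p)^{1/2}n_*$. We treat $U_j^*$ in the same way and require in
addition $12me^{-k}\le\vartheta$.
\end{proof}

All further statements about the preconditioners are deterministic once \eqref{X}
holds. Starting with $V_0=\{0\}$ and $G_0=0$, we perform the following steps for
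$j=1,\dots,m$.
\begin{enumerate}
\item Let $E_j$ be the orthogonal projection onto $V_{j-1}+X_{j-1}$, and set
\[
\Gamma_j=U_jE_j(I+G_{j-1})E_jU_j^* .
\]
\item Let $V_j$ be spanned by the eigenvectors of $\Gamma_j$ with eigenvalues
larger than $1/8$. With the orthogonal projection $\Pi_j$ onto $V_j$, set
$G_j=\Pi_j\Gamma_j$.
\end{enumerate}
We write $r_j=\dim V_j$ and $\Pi=\operatorname{diag}(\Pi_j)$. To form $\Gamma_j$ in
factored form, one applies $U_j$ to a basis of $V_{j-1}+X_{j-1}$.

\begin{theorem}\label{key}
Assume (H1), (H2) and \eqref{X}. Then, for every number $m$ of windows,
\begin{equation}\label{apriori}
|(I-\Pi)x|\le2\,|Lx|\qquad\text{for all }x,
\end{equation}
and
\begin{equation}\label{moments}
\frac1m\sum_{j=1}^mr_j^p\le p!\,(4n_*)^p\qquad\text{for }p=1,2,\dots
\end{equation}
In particular, the mean of the $r_j$ is at most $4n_*$, and
$\max_jr_j\le11\,n_*\lceil\ln m\rceil$.
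\end{theorem}
\begin{proof}
We write $\Gamma_j=D_jD_j^*$ with $D_j=U_jE_j(I+G_{j-1})^{1/2}$ and denote
pseudoinverses by ${}^\dagger$.

\emph{The a-priori estimate.} Given $x$, let $q_j=((I+G_j)^{-1}x_j,x_j)$ and
\[
a_j=(I-E_j)x_{j-1},\quad z_j=U_jE_jx_{j-1},\quad
b_j=(I-\Pi_j)z_j,\quad v_j=x_j-\Pi_jz_j .
\]
Let $\xi_j=(I+G_{j-1})^{-1/2}E_jx_{j-1}$. Then $z_j=D_j\xi_j$. Since
$G_{j-1}=E_jG_{j-1}E_j$, we have
\[
q_{j-1}=\|a_j\|^2+\|\xi_j\|^2 .
\]
The operator $D_j^*\Gamma_j^\dagger D_j$ is an orthogonal projection. As $z_j$ lies
in the range of $\Gamma_j$, the vector $b_j$ is a combination of eigenvectors with
eigenvalues in $(0,1/8]$. Hence
\[
\|\xi_j\|^2\ge(\Gamma_j^\dagger z_j,z_j)\ge(G_j^\dagger z_j,z_j)+8\|b_j\|^2 .
\]
Next we expand $x_j=\Pi_jz_j+v_j$ in an eigenbasis of $G_j$. For the positive
eigenvalues $g$ we use $(z+v)^2/(1+g)\le z^2/g+v^2$. This gives
$q_j\le(G_j^\dagger z_j,z_j)+\|v_j\|^2$. Together,
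\begin{equation}\label{energy}
q_j+\|a_j\|^2+8\|b_j\|^2\le q_{j-1}+\|v_j\|^2 .
\end{equation}
The truncation error is $v_j-(Lx)_j=U_ja_j+b_j$. Since $a_j\perp X_{j-1}$,
\[
\|U_ja_j+b_j\|^2\le\bigl(\tfrac14\|a_j\|+\|b_j\|\bigr)^2
\le\bigl(\tfrac1{16}+\tfrac18\bigr)\bigl(\|a_j\|^2+8\|b_j\|^2\bigr).
\]
We sum \eqref{energy} over $j$, use $q_0=0\le q_m$, and obtain
$|v-Lx|\le\frac12|v|$. Thus $|v|\le2|Lx|$. Since $(I-\Pi)x=(I-\Pi)v$, this proves
\eqref{apriori}.

\emph{The dimensions.} Let $g_{j,1}\ge g_{j,2}\ge\dots$ be the eigenvalues of $G_j$.
For a fixed integer $k\ge0$ set
\[
\Phi_j=\sum_{i>k}\log_2\max\{1,8g_{j,i}\}\ge0 .
\]
If $r_j\le k$, then $\Phi_j=0\le\Phi_{j-1}$. Let $r_j>k$. For $i\le r_j$ we have
$g_{j,i}=s_i(D_j)^2>1/8$. We apply \eqref{GN} with $A=U_j$,
$B=E_j(I+G_{j-1})^{1/2}$ and the indices $k+1,\dots,r_j$. With Lemma \ref{volume}
this yields
\[
2^{\Phi_j}=\prod_{i=k+1}^{r_j}8g_{j,i}
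\le144^{n_*}\,36^{-(r_j-k)}\prod_{i=k+1}^{r_j}8(1+g_{j-1,i}).
\]
Because of $8(1+g)\le9\max\{1,8g\}$ and $144<2^8$, it follows that
\[
\Phi_j\le\Phi_{j-1}+8n_*-2(r_j-k).
\]
Summing over $j$ and using $\Phi_0=0\le\Phi_m$, we find
\begin{equation}\label{tail}
\sum_j(r_j-k)_+\le4n_*\,\#\{j:r_j>k\}.
\end{equation}
The choice $k=0$ gives \eqref{moments} for $p=1$. As the $r_j$ are integers,
\eqref{tail} holds for all real $k\ge0$. For $p\ge2$ we multiply it by $k^{p-2}$
and integrate over $k$. This gives $\sum_jr_j^p\le4pn_*\sum_jr_j^{p-1}$, and
\eqref{moments} follows by induction. Finally, $r_j\le4n_*p\,m^{1/p}$, and we take
$p=\lceil\ln m\rceil$.
\end{proof}

The adjoint $(L^*x)_j=x_j-U_{j+1}^*x_{j+1}$, with $x_{m+1}=0$, has the form of $L$
after reversing the time, and $U_j^*$ has the same singular values as $U_j$.
Running the recursion backward with $U_j^*$ and $X_j'$ therefore gives spaces
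$V_j'\subseteq\cH_j$ whose dimensions satisfy \eqref{moments}. Their projections
satisfy $\|(I-\Pi')(L^*)^{-1}\|\le2$. Taking adjoints, we obtain
\begin{equation}\label{dual}
|L^{-1}f|\le2\,|f|\qquad\text{whenever }f_j\perp V_j'\text{ for all }j .
\end{equation}
Thus $V_j$ contains the directions which have been amplified before $T_j$, and
$V_j'$ contains those which will be amplified afterwards.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Eigenvalue estimates for the preconditioned reduced problem}
For $1\le j<m$ let $\Theta_j$ be the orthogonal projection onto
\[
Y_j:=V_j+X_j+U_{j+1}^*V_{j+1}' .
\]
For a source $u\in\cY$ with $w$ as in \eqref{Lx}, the reduced model is
\begin{equation}\label{model}
\zeta_0=0,\qquad\zeta_j=\Theta_j(U_j\zeta_{j-1}+w_j),\quad1\le j<m .
\end{equation}
Let $Su\in\cY$ be given on each window $I_j$ by the solution with zero source and
initial value $\zeta_{j-1}$. We measure the error in the norm
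$\|y\|_*^2=\sum_j\max_{n\in I_j}\|y_n\|^2$.

\begin{theorem}\label{reduction}
Assume (H1), (H2) and \eqref{X}. Then
\[
\|K^{-1}u-Su\|_*\le13\sqrt{2/\omega}\,\|u\|_Q\qquad\text{for all }u\in\cY .
\]
The mean dimension of the $Y_j$ is $O(n_*)$ if singular vectors are used in
\eqref{X}. It is $O(k_*)$ with the spaces of Lemma \ref{sample}.
\end{theorem}
\begin{proof}
Let $x=L^{-1}w$ and $\tilde x_j=U_j\zeta_{j-1}+w_j$ for $1\le j\le m$. Define
$\beta_j=\tilde x_j-\zeta_j=(I-\Theta_j)\tilde x_j$ for $1\le j<m$, as well as
$\beta_0=\beta_m=0$ and $f_j=U_j\beta_{j-1}$. Then $L\tilde x=w-f$.
We now use the three summands of $Y_j$ in turn.

Since $\beta_j\perp X_j$, we have $|f|\le\frac14|\beta|$. Since $V_j\subseteq Y_j$,
estimate \eqref{apriori} gives
\[
|\beta|\le|(I-\Pi)\tilde x|\le2|w-f|\le2|w|+\tfrac12|\beta| .
\]
Hence $|\beta|\le4|w|$ and $|f|\le|w|$. Since $\beta_{j-1}\perp U_j^*V_j'$, we have
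$f_j\perp V_j'$. So \eqref{dual} gives $|x-\tilde x|=|L^{-1}f|\le2|w|$, and
\[
\Bigl(\sum_{j<m}\|x_j-\zeta_j\|^2\Bigr)^{1/2}\le6|w| .
\]
On $I_j$ the function $K^{-1}u-Su$ solves the state equation with source $u$ and
initial value $x_{j-1}-\zeta_{j-1}$. The estimate follows from \eqref{local} and
\eqref{Lx}, and the dimension bounds follow from \eqref{moments}.
\end{proof}

We replace $K^{-1}$ in \eqref{F} by $S$ and define the preconditioner
\[
\widetilde F:=\tilde\lambda I+(\cC S\cB)^*(\cC S\cB),\qquad
\tilde\lambda:=\lambda+338\,\gamma .
\]

\begin{theorem}\label{reduced}
Assume (H1), (H2) and \eqref{X}. For $J$ and for $J_Q$, with arbitrary control and
observation regions, the eigenvalues of $\widetilde F^{-1}F$ lie in
\[
\Bigl[\frac1{2+1014\,\gamma/\lambda}\,,\,2\Bigr].
\]
\end{theorem}
\begin{proof}
For both functionals $\|\cC y\|^2\le\omega\gamma\|y\|_*^2$. Theorem \ref{reduction}
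therefore gives $\|\cC(K^{-1}-S)\cB\|^2\le338\gamma$. For a control $u$ of norm one
it follows that
\begin{align*}
(Fu,u)&\le\lambda+676\gamma+2\|\cC S\cB u\|^2\le2(\widetilde Fu,u),\\
(\widetilde Fu,u)&\le\lambda+1014\gamma+2\|\cC K^{-1}\cB u\|^2
\le(2+1014\gamma/\lambda)(Fu,u).\qedhere
\end{align*}
\end{proof}

It remains to apply $\widetilde F^{-1}$. Let $u^j$ be the part of a control in the
window $I_j$, and write \eqref{model} with source $\cB u$ as
$\zeta_j=\widehat U_j\zeta_{j-1}+B_ju^j$. Then
$\|\cC S\cB u\|^2=\sum_{j<m}(\mathcal G_j\zeta_j,\zeta_j)$ with positive
semidefinite Gram matrices $\mathcal G_j$ on $Y_j$. The solution of
$\widetilde Fu=g$ is given by $u^m=g^m/\tilde\lambda$ and
$u^j=(g^j-B_j^*\pi_j)/\tilde\lambda$, where for $1\le j<m$
\begin{equation}\label{small}
\zeta_j=\widehat U_j\zeta_{j-1}+\tilde\lambda^{-1}(B_jg^j-B_jB_j^*\pi_j),\qquad
\pi_j=\widehat U_{j+1}^*\pi_{j+1}+\mathcal G_j\zeta_j ,
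\end{equation}
and the terms with $\zeta_0$ and $\pi_m$ vanish. This is the optimality system of a
strictly convex linear-quadratic problem with state spaces $Y_j$. It is solved by
the usual Riccati recursion. Each column of $\widehat U_j$, $\mathcal G_j$ and
$B_jB_j^*$ costs at most two window solves. The vectors $B_jg^j$ and $B_j^*\pi_j$
cost one window solve each, and these solves are independent for different $j$.
Using \eqref{moments} for $p\le3$ and the standard estimate for the CG-method, we
obtain the following result.

\begin{corollary}\label{cost}
Assume (H1) and (H2), and let $k_*=n_*+\ln(m/\vartheta)$.
\begin{itemize}
\item The set-up of $\widetilde F$ needs $O(mk_*)$ window solves, $O(mk_*^2)$ vector
operations and $O(mk_*^3)$ scalar operations.
\item One application of $\widetilde F^{-1}$ needs at most $2m$ window solves,
$O(mk_*)$ vector operations and $O(mk_*^2)$ scalar operations.
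\item With probability at least $1-\vartheta$, the PCG-method reduces the error in
the cost functional by a factor $\varepsilon\in(0,1)$ within
$O(\sqrt{1+\gamma/\lambda}\,\ln(2/\varepsilon))$ iterations, for all data.
\end{itemize}
\end{corollary}

If the windows have comparable cost, the set-up amounts to $O(k_*)$ solves over the
whole horizon. Otherwise the bound on $\max_jr_j$ shows that at most a factor
$O(\ln m)$ is lost.

For the end-time functional, Theorem \ref{key} also sharpens
\cite[Theorem 3.1]{Blank} without any preconditioner. By \eqref{Lx} and
\eqref{apriori}, $\|(I-\Pi_m)y_N\|^2\le8\|Ky\|_Q^2/\omega$. Hence all but at most
$11n_*\lceil\ln m\rceil$ eigenvalues of $F$ lie in $[\lambda,\lambda+8/\omega]$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preconditioning of the all-at-once system}
In this section the control acts on all of $Q$, i.e.\ $\cB=I$. With
$\hl=\lambda/(1+\lambda)$, the optimality system and the block $W$ of \cite{Blank}
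have the operator form
\[
\mathcal T=\begin{pmatrix}\cC^*\cC&0&K^*\\0&\lambda I&-I\\K&-I&0\end{pmatrix},
\qquad W=\cC^*\cC+\hl K^*K .
\]
We write $\|y\|_W^2=(Wy,y)_Q$. The ideal preconditioner $\mathcal P$ is the operator
of the quadratic form
\begin{equation}\label{P}
\|y\|_W^2+(1+\lambda)\bigl\|u-\tfrac1{1+\lambda}Ky\bigr\|_Q^2+\|p\|_Q^2 .
\end{equation}
By \cite[Theorem 4.1]{Blank} the eigenvalues of $\mathcal P^{-1}\mathcal T$ lie in
$[-1,-\frac1{1+\lambda}]\cup\{1\}$. Apart from mass matrices, only $W$ has to be
inverted. In \cite{Blank} it is replaced by $\hl K^*K$. We use a shifted, coercive
state operator instead, and we correct the effect of the shift on a coarse space
which is built from a partition of unity in time.

For $0\le j<m$ let $\varphi_j$ be continuous and piecewise linear on the mesh
$T_0,\dots,T_m$, with $\varphi_j(T_i)=\delta_{i,j+1}$ for $i\ge1$ and
$\varphi_j(T_0)=\delta_{j,0}$. These functions sum to one, and $\varphi_j$ is
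supported in the windows $I_{j+1}$ and $I_{j+2}$. We set
$(\varphi y)_n=\varphi(t_n)y_n$. For $v\in\cH_j$ let $\mathcal E_jv$ be the solution
with zero source which starts from $v$ at $T_j$, extended by zero to earlier times.
The coarse space is
\[
\cZ:=\Bigl\{\sum_{j=0}^{m-1}\varphi_j\,\mathcal E_jv_j\;:\;v_j\in V_j\Bigr\}.
\]
By Theorem \ref{key} its dimension is at most $4n_*m$.

\begin{lemma}\label{coarse}
For each $y\in\cY$ there is a $z\in\cZ$ such that for all $0\le\mu\le3\omega$
\[
\|(K+\mu)(y-z)\|_Q\le144\,\|Ky\|_Q,\qquad
\max_n\|y_n-z_n\|\le11\sqrt{2/\omega}\,\|Ky\|_Q .
\]
\end{lemma}
\begin{proof}
Let $u=Ky$ and $x_j=y_{n_j}$. We choose $v_j=\Pi_jx_j$ and $v_0=0$. Then
$y-z=\sum_j\varphi_je^j$, where $e^j=y-\mathcal E_jv_j$ satisfies $(Ke^j)_n=u_n$ for
$n>n_j$. Let $\epsilon_j$ be the maximum of $\|e^j_n\|$ over
$\{n_j\}\cup I_{j+1}\cup I_{j+2}$, where $I_{m+1}=\emptyset$, and let
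$\epsilon_{-1}=0$. Applying \eqref{local} twice gives
\[
\epsilon_j\le4\|x_j-v_j\|+\sqrt{2/\omega}\,
\bigl(2\|u\|_{I_{j+1}}+\|u\|_{I_{j+2}}\bigr).
\]
By \eqref{apriori} and \eqref{Lx},
$(\sum_j\epsilon_j^2)^{1/2}\le11\sqrt{2/\omega}\,\|u\|_Q$. On $I_i$ only
$\varphi_{i-2}$ and $\varphi_{i-1}$ contribute. Hence
$\|y_n-z_n\|\le\max\{\epsilon_{i-2},\epsilon_{i-1}\}$ there. This proves the second
estimate, and also $\|y-z\|_Q\le22\|u\|_Q/\omega$. The product rule
\begin{equation}\label{product}
(K(\varphi e))_n=\varphi(t_n)(Ke)_n
+\frac{\varphi(t_n)-\varphi(t_{n-1})}{\tau_n}P_ne_{n-1}
\end{equation}
shows that $\|(K(y-z)-u)_n\|\le(\epsilon_{i-2}+\epsilon_{i-1})/(T_i-T_{i-1})$ on
$I_i$. Consequently $\|K(y-z)-u\|_Q\le22\sqrt{12}\,\|u\|_Q\le77\|u\|_Q$. The first
estimate follows since $1+77+3\cdot22=144$.
\end{proof}

Let $Z$ map the coefficients $(v_j)$ to the corresponding element of $\cZ$. For a
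positive definite operator $W_+$ we define the two-level preconditioner
\begin{equation}\label{twolevel}
\widetilde W^{-1}:=W_+^{-1}+Z(Z^*WZ)^\dagger Z^* .
\end{equation}
The coarse matrix $Z^*WZ$ is block tridiagonal with blocks of order $r_j$. Any
solution of the consistent coarse system gives the same result in
\eqref{twolevel}. Let $K_+=K+3\omega$, which is the state operator for the
coefficient $c+3\omega\ge2\omega$.

For $J$ we also consider a modified coarse space. For $z\in\cZ$ let $\psi(z)$
minimize
\begin{equation}\label{psi}
\hl\|K_+\psi\|_Q^2+\|\cC(z+\psi)\|^2
\end{equation}
among all $\psi$ which vanish outside $I_m$, and let
$\cZ'=\{z+\psi(z):z\in\cZ\}$. Since $\psi(z)$ is a linear function of $v_{m-1}$,
this requires $r_{m-1}$ coercive control problems on the last window. The coarse
matrix remains block tridiagonal.

\begin{theorem}\label{full}
Assume (H1), (H2) and \eqref{X}. There is an absolute constant $C$ such that
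$\frac12W\le\widetilde W\le\kappa W$ in each of the following cases.
\begin{itemize}
\item[(a)] For $J$ or $J_Q$ with any observation region, and
$W_+=(\hl+\gamma)K_+^*K_+$, with $\kappa=C(1+\gamma/\hl)$.
\item[(b)] For $J_Q$ with $\bar Q=Q$, and $W_+=\hl(K+\mu)^*(K+\mu)$,
$\mu=2\omega+\hl^{-1/2}$, with $\kappa=C$.
\item[(c)] For $J$ with any observation region, $W_+=\cC^*\cC+\hl K_+^*K_+$ and
$\cZ'$ in place of $\cZ$, with $\kappa=C$.
\end{itemize}
\end{theorem}
\begin{proof}
The additive Schwarz identity \cite[Lemma 2.5]{ToselliWidlund} reads
\[
\|y\|_{\widetilde W}^2=\min_z\bigl(\|y-z\|_{W_+}^2+\|z\|_W^2\bigr),
\]
where $z$ runs through the coarse space. Suppose that $W\le W_+$ and that for each
$y$ there is a coarse $z$ with $\|y-z\|_{W_+}\le C_1\|y\|_W$. Then the triangle
inequality gives the assertion with $\kappa=C_1^2+(1+C_1)^2$.
We verify these two properties. By (H1),
$(Ky,y)_Q\ge\frac12\|y_N\|^2-\omega\|y\|_Q^2$. So for $\mu\ge0$
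\begin{equation}\label{shift}
\|(K+\mu)y\|_Q^2\ge\|Ky\|_Q^2+\mu\|y_N\|^2+\mu(\mu-2\omega)\|y\|_Q^2 .
\end{equation}
This implies $W\le W_+$ in all three cases.

(a) Lemma \ref{coarse} gives $C_1^2=144^2(1+\gamma/\hl)$.

(b) If $\hl^{-1/2}\le\omega$, then $\mu\le3\omega$, and Lemma \ref{coarse} gives
$C_1=144$. Otherwise $\hl^{1/2}\mu\le3$. We then take $z=0$ and obtain
$\|y\|_{W_+}\le\hl^{1/2}\|Ky\|_Q+3\|y\|_Q\le\sqrt{10}\,\|y\|_W$.

(c) Take $z$ from Lemma \ref{coarse}. The function $\psi_0=\varphi_{m-1}(y-z)$
vanishes outside $I_m$, and $\cC(z+\psi_0)=\cC y$. The rule \eqref{product} holds
also for $K_+$. With both estimates of the lemma it gives
\[
\|K_+\psi_0\|_Q\le(144+11\sqrt{12})\|Ky\|_Q\le183\|Ky\|_Q .
\]
So the minimum of \eqref{psi} is at most $183^2\|y\|_W^2$. For $\psi=\psi(z)$, the
number $\|y-z-\psi\|_{W_+}$ is the norm of
\[
\bigl(\hl^{1/2}K_+(y-z),\;\cC y\bigr)-\bigl(\hl^{1/2}K_+\psi,\;\cC(z+\psi)\bigr).
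\]
Hence we can take $C_1=144+183$.
\end{proof}

Let $\widetilde{\mathcal P}$ be defined by \eqref{P} with $\widetilde W$ in place of
$W$. Then $\frac12\mathcal P\le\widetilde{\mathcal P}\le\kappa\mathcal P$, and the
min-max principle gives the following result.

\begin{corollary}\label{minres}
In each case of Theorem \ref{full}, the eigenvalues of
$\widetilde{\mathcal P}^{-1}\mathcal T$ lie in
\[
\Bigl[-2,-\frac1{(1+\lambda)\kappa}\Bigr]\cup\Bigl[\frac1\kappa,2\Bigr].
\]
\end{corollary}

So the number of MINRES-iterations is bounded independently of $T$ and of the
discretization. In the cases (a) and (b) the set-up has the same order of cost as
in Corollary \ref{cost}. One application needs $O(m)$ window solves, $O(mn_*)$
vector operations and $O(mn_*^2)$ scalar operations, and no solve of the unstable
equation extends over more than two windows.
Case (b) extends the matching strategy of \cite{PearsonStollWathen} to unstable
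equations. For $\lambda\le1$ its bounds depend on no parameter at all.
In case (c), $W_+$ is the block $W$ of a coercive problem, and it may be replaced
by any spectrally equivalent operator at the price of the equivalence constants.
The remaining dependence on $\lambda$ is thereby reduced to the coercive case.

\subsection{Accuracy of the inner solves}
We model inexact solves by operators $A_n^\delta$ with
$\|A_n^\delta-A_n\|\le\delta\le\omega$, and we mark all objects built from them by
the superscript $\delta$. Let $\tau_n\le1/(12\omega)$. Then the $A_n^\delta$ satisfy
(H1) and (H2) with $2\omega$ and $\lceil2^{d/2}n_*\rceil$. So Theorem \ref{full}
applies to $W^\delta$.

\begin{proposition}\label{accuracy}
Let $\cB=I$, $\bar\Omega=\Omega$ and $\bar Q=Q$.
\begin{itemize}
\item[(a)] The estimate $\frac14W\le W^\delta\le\frac94W$ holds for $J_Q$ if
$2\delta\hl^{1/2}\le1$. It holds for $J$ if $2\delta(T+\hl)\le1$ and if $H_n$ and
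$A_n=A_n^*$ do not depend on $n$.
\item[(b)] Consider $J$ with Neumann conditions and $c\equiv-\omega$. Let all $H_n$,
$n\ge1$, contain the constants, and let $A_n^\delta=A_n-\delta I$. Then there is a
control $u\ne0$ with
\[
(F^\delta u,u)_Q\ge\frac{\delta^2e^{2\omega T}}{20000\,\lambda\omega^3}\,(Fu,u)_Q .
\]
\end{itemize}
\end{proposition}
\begin{proof}
(a) We have $\bigl|\|y\|_{W^\delta}-\|y\|_W\bigr|\le\delta\hl^{1/2}\|y\|_Q$. For
$J_Q$ the assertion follows from $\|y\|_Q\le\|y\|_W$. For $J$ we diagonalize $A_n$.
A component with eigenvalue $a$ satisfies $(1+\tau_na)y_n=y_{n-1}+\tau_nu_n$, where
$u=Ky$. We solve this forward if $a\ge0$ and backward if $a<0$. In both cases
$|y_n|\le|y_N|+\sum_l\tau_l|u_l|$. The Cauchy--Schwarz inequality and summation over
the components and time steps give $\hl\|y\|_Q^2\le T(T+\hl)\|y\|_W^2$.

(b) Let $y$ be the positive constant of norm one in space, multiplied by the hat
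function in time with support $[0,T_2]$ and value one at $T_1$. Let $u=Ky$. Then
$y_N=0$ and $\|u_n\|\le7\omega$, and $u$ vanishes after $T_2\le1/\omega$. Hence
$(Fu,u)_Q\le49\lambda\omega$. On the other hand,
$(K-\delta)^{-1}u=y+\delta(K-\delta)^{-1}y$. The final value of this function has the
norm
\[
\delta\sum_n\tau_n\|y_n\|\prod_{l\ge n}\bigl(1-\tau_l(\omega+\delta)\bigr)^{-1}
\ge\delta\,e^{\omega(T-T_1)}\,\frac{T_1}2
\ge\frac{\delta\,e^{\omega T-1/2}}{12\,\omega}.
\]
The assertion follows since $144\cdot49\,e<20000$.
\end{proof}

For the constant coefficient examples of \cite{Blank} with $c<0$, this separates the
two approaches. The all-at-once preconditioner can be built and applied with
accuracy $\delta\sim1/T$, and it loses only an absolute factor. The reduced Hessian,
in contrast, is guaranteed to be reproduced up to a bounded factor only if
$\delta\lesssim(\lambda\omega^3)^{1/2}e^{-\omega T}$. For $J$ with time-dependent
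coefficients we do not claim that a polynomial accuracy suffices.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{A lower bound for the number of solves}
We show that the term $n_*$ in Corollary \ref{cost} cannot be avoided by methods
which know only (H1) and (H2). We scale to $\omega=1$ and take $\tau_n=1/6$,
$\lambda=1$, $\cB=I$ and $\cC y=y_N$. An \emph{instance} consists of symmetric
matrices $A_1,\dots,A_N$ on $\mathbb R^{3\nu}$ with $\|A_n\|\le1$ and of a target of
norm one. Then (H1) holds, and (H2) holds trivially with $n_*=3\nu$.
In a \emph{query} the algorithm chooses an index $n$, a real function $g$ and a
vector $v$, and it receives $g(A_n)v$. This includes products with $A_n$ and solves
with arbitrary shifts. All other computations are free.

The proof hides Haar distributed matrices from the algorithm, as in
\cite{Derezinski}. It uses that the sign of a determinant is hard to find from
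matrix-vector products, compare \cite{Childs}. We make the optimal value depend on
a product of such signs, which are spread over the time horizon.

\begin{theorem}\label{lower}
There are absolute constants $c_0,c_1,\nu_0>0$ with the following property. Let
$\nu$ be even and $\nu_0\le\nu\le c_1e^{c_1N}$. Suppose that a randomized algorithm
returns for every instance, with probability at least $2/3$, a control $u$ with
$J(u)\le\min J+c_0/\nu$. Then it needs more than $c_1\nu N$ queries in the worst
case.
\end{theorem}
\begin{proof}
\emph{Building blocks.} We write
$\mathbb R^{3\nu}=\mathbb R^3\otimes\mathbb R^\nu$. We call a symmetric $3\times3$
matrix $r$ admissible if its eigenvalues lie in $[6/7,7/6]$. For orthogonal
$\mathcal X$, the matrix $\mathcal X(r\otimes I)\mathcal X^T$ is then a possible time
step $R_n=(I+A_n/6)^{-1}$.

The rotation $\Sigma(a,b,c)=(a,-c,b)$ is a product of admissible matrices. This is a
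special case of a theorem of Ballantine \cite{Ballantine}, and it can be seen as
follows. Take two non-commuting symmetric positive definite $2\times2$ matrices
$S_1,S_2$. The orthogonal polar factor of $S_1^tS_2$ is a product of three such
matrices. It is a rotation which depends continuously on $t$, and it equals $I$ for
$t=0$ but not for $t=1$. So for some $t$ its angle is $\pm\pi/(2l)$ with an integer
$l$. We take its power $\pm l$ and note that each symmetric positive definite matrix
is a power of one with eigenvalues in $[6/7,7/6]$. We fix a factorization of $\Sigma$
with $l_0$ admissible factors. Their inverses give one of $\Sigma^{-1}$.

For an orthogonal $\nu\times\nu$ matrix $\Xi_j$ let
$\mathcal X_j=\operatorname{diag}(I,I,\Xi_j)$. A \emph{stage} consists of $2l_0$
time steps with the product
\[
(\Sigma^{-1}\otimes I)\,\mathcal X_j(\Sigma\otimes I)\mathcal X_j^T
=\operatorname{diag}(I,\Xi_j,\Xi_j^T).
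\]
Only $l_0$ of these steps depend on $\Xi_j$. A query to one of them can be answered
with one product with $\Xi_j^T$ and one product with $\Xi_j$.

\emph{The instance.} Let $\ell=\lfloor N/(2l_0+2)\rfloor$, $\rho=(7/6)^{1/3}$,
$M=\rho^\ell$ and $f_\pm=(1,\pm1,0)/\sqrt2$. After fewer than $2l_0+2$ initial steps
with $A_n=0$ there are three phases.
\begin{enumerate}
\item In each of $\ell$ steps, $f_+\otimes\mathbb R^\nu$ is multiplied by $\rho^2$
and its orthogonal complement by $1$.
\item There follow $\ell$ stages with independent Haar distributed matrices
$\Xi_1,\dots,\Xi_\ell\in\mathrm O(\nu)$.
\item In each of $\ell$ steps, $f_-\otimes\mathbb R^\nu$ is multiplied by
$\rho^{-1}$ and its orthogonal complement by $\rho^{-3}$.
\end{enumerate}
The target is $y_\Omega=f_-\otimes e_1$. The product $\Xi=\Xi_\ell\cdots\Xi_1$ is
Haar distributed.

\emph{The case $\det\Xi=1$.} The expected number of eigenangles of a Haar matrix in
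$\mathrm{SO}(\nu)$ has on $[0,\pi]$ the density
$\frac1\pi+\frac2\pi\sum_{l=1}^{\nu/2-1}\cos^2(l\theta)\le\nu/\pi$, see
\cite[Chapter 3]{Meckes}. With conditional probability at least $0.92$ there is
therefore no angle below $1/(4\nu)$. Then $\xi=2(I-\Xi)^{-1}e_1$ satisfies
$\|\xi\|\le10\nu$. We apply the control $6M^{-1}f_+\otimes\xi$ in the first step of
phase 1 and zero otherwise. After phase 2 the state is $M(\xi,\Xi\xi,0)/\sqrt2$. Its
component in $f_-\otimes\mathbb R^\nu$ is $My_\Omega$. Hence
$\|y_N-y_\Omega\|\le M^{-2}\|\xi\|$ and
\[
\min J\le\tfrac12M^{-4}\|\xi\|^2+3M^{-2}\|\xi\|^2\le350\,\nu^2M^{-2}.
\]

\emph{The case $\det\Xi=-1$.} As $\nu$ is even, $\Xi$ has the eigenvalue $1$. Choose
$v$ uniformly from the unit sphere of this eigenspace. By conjugation invariance $v$
is uniform on the unit sphere of $\mathbb R^\nu$. The density of $v_1$ is at most
$\sqrt{\nu/(2\pi)}$. So $|v_1|\ge1/(10\sqrt\nu)$ with conditional probability at
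least $0.92$.

Let $p_n=R_n\cdots R_N(f_-\otimes v)$. Since the $R_n$ are symmetric,
$(y_N,f_-\otimes v)=(u,p)_Q$ for every control. In phase 3 we have
$\|p_n\|=\rho^{-(N-n+1)}$. In phase 2 we have $\|p_n\|\le(7/6)^{2l_0}M^{-1}$, because
complete stages are orthogonal. Since $\Xi^Tv=v$ and $f_-\perp f_+$, we have
$p_n=M^{-1}f_-\otimes v$ in all earlier steps. As $NM^{-2}$ is bounded,
$\|p\|_Q^2\le C_0$ with an absolute constant $C_0$. For every control it follows that
\[
|v_1|=|(y_\Omega,f_-\otimes v)|\le\|y_N-y_\Omega\|+\sqrt{C_0}\,\|u\|_Q
\le\sqrt{2(1+C_0)J(u)} .
\]
Thus $\min J\ge3c_0/\nu$ with $c_0=1/(600(1+C_0))$.

\emph{The number of queries.} We choose $\nu_0>4l_0$. We take $c_1$ so small that the
assumption on $\nu$ implies $350\nu^2M^{-2}\le c_0/\nu$ and $c_1N\le\ell/4$.
Suppose that the algorithm never uses more than $c_1\nu N$ queries. We evaluate $J$
at its output by one forward solve, and we accept if $J\le2c_0/\nu$. By the two cases
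above, the acceptance probability is at least $0.92\cdot\frac23$ given $\det\Xi=1$,
and it is at most $0.08$ given $\det\Xi=-1$.

In every run of this test some $\Xi_j$ occurs in at most $2(\nu/4+l_0)<\nu$
products. We condition on the random numbers of the algorithm and on all products,
which determine the outcome. The matrices $\Xi_1,\dots,\Xi_\ell$ are then still
independent. Each is known as a map between two subspaces, and it is a uniformly
distributed isometry between their orthogonal complements. This follows by induction
over the products: if one value of a uniform isometry or of its inverse is revealed,
it remains uniform on the complement. For the rarely used $\Xi_j$ the complements are
not trivial. A reflection in one of them preserves the conditional law and changes the
sign of $\det\Xi$. So the outcome of the test is independent of $\det\Xi$, which is a
contradiction.
\end{proof}

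In this setting $m=N$, and one solve over the whole horizon takes $N$ queries. For
$\lambda\omega=1$ and an accuracy of order $1/n_*$, Corollary \ref{cost} needs
$O(n_*+\ln N)$ such solves under (H1) and (H2), whatever the dimension of the spaces
$H_n$ is. By Theorem \ref{lower} this is optimal up to a constant factor for large
$n_*$ with $\ln N\le n_*\le c_1e^{c_1N}$. Taking $\nu$ as large as possible shows
moreover that a black-box method which relies on (H1) alone needs a number of solves
which is exponential in $\omega T$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
For uniformly parabolic equations, the exponential growth of the condition number can
be removed by preconditioning, whatever the time dependence of the coefficients is.
For the reduced problem this holds with arbitrary control and observation regions. The
price is a set-up whose mean number of solves per window is proportional to the number
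of unstable modes, plus a logarithm. Apart from this logarithm, no black-box method can
avoid it in the range of Theorem \ref{lower}. For time-independent symmetric operators
with full control and observation, the all-at-once preconditioner tolerates solver
errors of order $1/T$, whereas the reduced Hessian can require exponential accuracy.

Some questions remain. The hard instances of Section 6 are general symmetric matrices,
so they do not exclude faster methods which exploit the spatial locality of finite
element matrices. The operators $G_j$ can have exponentially large eigenvalues, and we
have not analyzed rounding errors in the dense computations. Finally, we have not
optimized the constants, and we have performed no numerical experiments.

\begin{thebibliography}{99}\small
\bibitem{Ballantine} C.~S.~Ballantine, Products of positive definite matrices III,
\emph{J. Algebra} 10 (1968).

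\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Blank} L.~Blank, Some notes concerning preconditioning of linear parabolic
optimal control problems, arXiv:2408.04954.

\bibitem{Bouillon} A.~Bouillon, G.~Samaey, K.~Meerbergen, On generalized
preconditioners for time-parallel parabolic optimal control, arXiv:2302.06406.

\bibitem{Childs} A.~M.~Childs, Quantum lower bounds for convex optimization and real
matrix-vector query problems, arXiv:2609.05679.

\bibitem{Dauzickaite} I.~Dau\v{z}ickait\.{e}, A.~S.~Lawless, J.~A.~Scott,
P.~J.~van Leeuwen, On time-parallel preconditioning for the state formulation of
incremental weak constraint 4D-Var, arXiv:2105.09802.

\bibitem{Derezinski} M.~Derezi\'nski, E.~N.~Epperly, R.~A.~Meyer, The matrix-vector
complexity of $Ax=b$, arXiv:2602.04842.

\bibitem{GreifSchoetzau} C.~Greif, D.~Sch\"otzau, Preconditioners for saddle point
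linear systems with highly singular (1,1) blocks, \emph{Electron. Trans. Numer.
Anal.} 22 (2006).

\bibitem{GrueneSchallerSchiela} L.~Gr\"une, M.~Schaller, A.~Schiela, Exponential
sensitivity and turnpike analysis for linear quadratic optimal control of general
evolution equations, \emph{J. Differential Equations} 268 (2020).

\bibitem{HMT} N.~Halko, P.~G.~Martinsson, J.~A.~Tropp, Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions, \emph{SIAM Rev.} 53 (2011).

\bibitem{MajdaTong} A.~J.~Majda, X.~T.~Tong, Performance of ensemble Kalman filters
in large dimensions, arXiv:1606.09321.

\bibitem{McInerney} I.~McInerney, E.~C.~Kerrigan, G.~A.~Constantinides,
Horizon-independent preconditioner design for linear predictive control,
arXiv:2010.08572.

\bibitem{Meckes} E.~S.~Meckes, \emph{The Random Matrix Theory of the Classical
Compact Groups}, Cambridge University Press, 2019.

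\bibitem{Na} S.~Na, S.~Shin, M.~Anitescu, V.~M.~Zavala, On the convergence of
overlapping Schwarz decomposition for nonlinear optimal control, \emph{IEEE Trans.
Automat. Control} 67 (2022).

\bibitem{PearsonStollWathen} J.~W.~Pearson, M.~Stoll, A.~J.~Wathen,
Regularization-robust preconditioners for time-dependent PDE-constrained optimization
problems, \emph{SIAM J. Matrix Anal. Appl.} 33 (2012).

\bibitem{Potschka} A.~Potschka, M.~S.~Mommer, J.~P.~Schl\"oder, H.~G.~Bock,
Newton--Picard-based preconditioning for linear-quadratic optimization problems with
time-periodic parabolic PDE constraints, \emph{SIAM J. Sci. Comput.} 34 (2012).

\bibitem{Schleuss} J.~Schleu{\ss}, K.~Smetana, L.~ter Maat, Randomized quasi-optimal
local approximation spaces in time, arXiv:2203.06276.

\bibitem{Shawki} K.~Shawki, G.~Papadakis, A preconditioned multiple shooting
shadowing algorithm for the sensitivity analysis of chaotic systems,
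\emph{J. Comput. Phys.} 398 (2019).

\bibitem{Temam} R.~Temam, \emph{Infinite-Dimensional Dynamical Systems in Mechanics
and Physics}, 2nd ed., Springer, 1997.

\bibitem{ToselliWidlund} A.~Toselli, O.~Widlund, \emph{Domain Decomposition Methods:
Algorithms and Theory}, Springer, 2005.

\bibitem{VerlaanHeemink} M.~Verlaan, A.~W.~Heemink, Tidal flow forecasting using
reduced rank square root filters, \emph{Stochastic Hydrol. Hydraul.} 11 (1997).
\end{thebibliography}

\end{document}
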